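# Maximum entropy weighting of near neighbors and a cube-root law for Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neighborhood method predicts the label of a test point from the labels of its $k$ nearest training points. In infinite dimension those points can crowd into a small atypical set, and uniform weights can then be inconsistent even for Brownian features. We determine when other weights repair the failure. We add a balance condition to linear interpolation with maximum entropy (LIME) and prove, for every distribution on every separable metric space, that the resulting weights can be made consistent whenever any method reading the same $k$ labels is consistent. Our main result is that $k\ge n^{1/3+\epsilon}$ neighbors out of $n$ suffice for every Gaussian measure on every separable Banach space, and that no method can lower the exponent $1/3$. The proof rests on a sharp inequality for Gaussian couplings whose difference lies in a symmetric convex set. For Brownian motion in $L^2$ the exact threshold is $k=n^{0.0331\ldots}$.

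**Index Terms**

nonparametric statistics, nearest neighbors, maximum entropy, consistency, Gaussian measures, functional data

## I. THE NEIGHBORHOOD LEARNING PROBLEM

Let $(X_0,Y_0),\dots,(X_n,Y_n)$ be independent and identically distributed, with features $X_i$ drawn from a distribution $\mu$ on a separable metric space. The test label $Y_0$ is hidden. Write $\eta(x)=E[Y|X=x]$, and let $J_0$ index the $k=k_n$ training points nearest to $X_0$. Three questions arise:

- When do the labels $\{Y_i;\ i\in J_0\}$ carry enough information to learn $\eta$? (*feasibility*)
- When they do, which weights extract it? (*weighting*)
- How large must $k_n$ be? (*neighborhood size*)

In $\mathcal R^d$, Stone [1] showed that uniform weights work whenever $k_n\to\infty$ and $k_n/n\to0$. This does not extend to curves or images modeled in an infinite-dimensional space. Consistency of the $k$-nearest neighbor (kNN) rule is tied to the Lebesgue differentiation theorem [2], and it holds for all distributions on a complete separable space exactly when the space has $\sigma$-finite Nagata dimension [3]. Preiss [4] found that differentiation can fail for a Gaussian measure on a Hilbert space; see also [5]. A recent preprint [6] gives a spectral criterion for this failure. These results concern equal weights on a ball, and they do not say whether the weights or the neighborhood are at fault. Known remedies abandon the neighborhood, using projections [7] or Voronoi partitions [8], [9].

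Gupta, Gray, and Olshen [10] put the blame on the weights. In their Gaussian simulations, neighbors tend to lie on the denser side of the test point, and the resulting bias grows with the dimension. They proposed LIME, whose asymmetric weights minimize

$$D\Big(\sum_{i\in J_0}w_iX_i-X_0\Big)-\lambda H(w), \tag{1}$$

where $D$ is a convex distortion and $H$ is Shannon entropy. Their case for the advantage of asymmetry was heuristic and experimental, and they left the theoretical choice of $k_n$ open.

We prove that asymmetric maximum entropy weights do remove this bias, once the entropy principle is also applied to how heavily each training point is used. Section II defines the weights. Section III answers the first two questions for every $\mu$. Section IV answers the third for Gaussian measures in any norm. The longer proofs are in the Appendix.

## II. BALANCED MAXIMUM ENTROPY WEIGHTS

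### A. Definition

We treat all $n+1$ feature vectors alike. Let $J_j$ index the $k$ points nearest to $X_j$, other than $X_j$ itself. Ties in distance from $X_j$ are resolved in favor of the smaller $T_{ji}$, where the $T_{ji}$ are independent uniform variables on $[0,1]$.

Fix $1\le L\le k$. A matrix $(w_{ji})$ is *admissible* if

$$0\le w_{ji}\le 1/L,\qquad w_{ji}=0\ \text{ for } i\notin J_j,\qquad \sum_iw_{ji}=1 .$$

The *load* on point $i$ is $c_i=\sum_jw_{ji}$. The *balanced weights* are chosen in two steps.

1. Keep the admissible matrices that maximize the entropy of $(c_0,\dots,c_n)/(n+1)$.
2. Among these, minimize $\sum_j\big[D(\sum_iw_{ji}X_i-X_j)-\lambda H(w_{j\cdot})\big]$.

Here $\lambda>0$ and the continuous convex function $D$ are arbitrary. The term $D$ is omitted if the space has no linear structure. Both steps are convex programs. The solution is unique, so it is equivariant under permutations of the points. The estimate is $\hat Y=\sum_iw_{0i}Y_i$.

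Heavily used neighbors are known as hubs [11], and degree constraints have been used to suppress them in practice [12].

### B. Balanced Weights Minimize Every Overload

Define the overload above level $C>0$ by

$$\Delta(C)=\frac1{n+1}\sum_i(c_i-C)_+ .$$

The next lemma is a case of Fujishige's theorem on lexicographically optimal bases [13].

*Lemma 1 (Minimal overload):* For every $C$, the balanced weights minimize $\Delta(C)$ over all admissible matrices.

*Proof:* Let $S=\{i:c_i>C\}$ for the balanced weights. Suppose a row has positive weight on $S$ and weight below $1/L$ on a neighbor outside $S$. Moving a little weight from the first point to the second would increase the entropy of the loads. Hence every row puts the least possible weight on $S$. For any other admissible loads $c'$, it follows that $\sum_i(c_i'-C)_+\ge\sum_{S}(c_i'-C)\ge\sum_S(c_i-C)$. ■

Call the weights *consistent for $\mu$* if $E|\hat Y-\eta(X_0)|\to0$ for every conditional distribution of bounded labels.

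*Lemma 2 (Small overload gives consistency):* The balanced weights are consistent for $\mu$ if $L_n\to\infty$, $k/n\to0$ in probability, and $\lim_{C\to\infty}\limsup_nE\Delta(C)=0$. Here $k$ may be a symmetric function of the features and tie-breakers.

*Proof:* The argument follows [1]. For $0\le g\le1$, exchangeability gives

$$E\sum_iw_{0i}g(X_i)=E\frac1{n+1}\sum_ic_ig(X_i)\le C\int g\,d\mu+E\Delta(C).$$

Scale the labels to $[0,1]$. Let $\tilde\eta$ take values in $[0,1]$ and have Lipschitz constant $\ell$, and let $r_k$ be the distance from $X_0$ to its $k$th neighbor. Taking $g=|\eta-\tilde\eta|$ yields

$$E|\hat Y-\eta(X_0)|\le\frac1{2\sqrt{L_n}}+(C+1)\int|\eta-\tilde\eta|\,d\mu+E\Delta(C)+E\min(1,\ell r_k).$$

Since $X_0$ lies in the support of $\mu$ almost surely, $r_k\to0$ in probability. Choose $C$ large, then $\tilde\eta$ close to $\eta$ in $L^1(\mu)$, and then let $n\to\infty$. ■

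## III. CONSISTENCY

A *neighborhood rule* is a sequence of binary classifiers that use no labels other than $\{Y_i;\ i\in J_0\}$. It may use those labels in any way, and it may depend on $\mu$ and on all the features. Weighted kNN, LIME, and local polynomial fits on $J_0$ are examples. The rule is *consistent for $\mu$* if its error probability tends to the Bayes error for every measurable $\eta$ with values in $[0,1]$.

Let $\nu_n(A)$ be the number of $i\in J_0$ with $X_i\notin A$.

*Theorem 1 (Balanced weights work whenever anything works):* Let $\mu$ be any distribution on a separable metric space, and let $k_n/n\to0$. The following are equivalent.

(a) Some neighborhood rule is consistent for $\mu$.

(b) There are numbers $M_n\to\infty$ such that $P(\nu_n(A_n)\ge M_n)\to1$ for all Borel sets $A_n$ with $\mu(A_n)\to0$.

(c) The balanced weights are consistent for $\mu$ for some sequence $L_n$.

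Under (b), every $L_n\to\infty$ with $L_n=o(M_n)$ works in (c).

Thus the only obstruction is a sequence of sets of vanishing probability that hold all but a few of the neighbors. A set that holds a fraction $1-o(1)$ of the neighbors defeats kNN, but it need not defeat the balanced weights.

### A. Choosing the Neighborhood from the Data

The overload is observable, so it can be used to select $k$. Write $\Delta_k$ for the overload with $k$ neighbors, and let $\hat k$ be the smallest minimizer of $\Delta_k(1)+k/n$ over $L_n\le k\le n$.

*Theorem 2 (Universal consistency):* Let $L_n\to\infty$ and $L_n/n\to0$. Use $\hat k$ neighbors and the estimate $\tilde Y=\sum_iw_{0i}Y_i/\max(1,c_i)$. On every separable metric space, $E|\tilde Y-\eta(X_0)|^r\to0$ whenever $r\ge1$ and $E|Y|^r<\infty$.

Universally consistent rules of other kinds were constructed in [8], [9].

## IV. THE CUBE-ROOT LAW

We now come to the main result.

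*Theorem 3 (Cube-root law):*

(i) Let $\mu$ be any Gaussian measure on any separable Banach space. Let $\alpha>1/3$ and $n^\alpha\le k_n=o(n)$. Then the balanced weights are consistent for $\mu$, for every $L_n\to\infty$ with $L_n=n^{o(1)}$. The same holds if $\mu$ has a positive density, with finite moments of all orders, relative to a Gaussian measure.

(ii) There is a Gaussian measure on a Hilbert space for which no neighborhood rule is consistent if $k_n\le n^\alpha$ with $\alpha<1/3$.

For example, the single choice $k_n=\lceil n^{0.34}\rceil$, $L_n=\lceil\ln n\rceil$ serves for all covariances and all norms. It covers Brownian motion in the uniform norm and, by Girsanov's theorem, Brownian motion with a bounded measurable drift.

### A. A Coupling Inequality

Let $\gamma$ be the standard Gaussian measure on $\mathcal R^d$. Write $\mathcal D(\cdot\|\cdot)$ for relative entropy, letting a random vector stand for its law. For an origin-symmetric convex body $K$, put

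$$\Phi(x)=-\ln\gamma(x+K),\qquad Q=\int\Phi\,d\gamma .$$

Among pairs with $X\sim\gamma$ and $X-X'\in K$, the least value of $\mathcal D((X,X')\|\gamma\otimes\gamma)$ is $Q$. It is attained by drawing $X'$ from $\gamma$ conditioned on $X+K$, which is what uniform weights do, and in general $X'$ is then not distributed as $\gamma$. The next theorem says that restoring the law of $X'$ raises the cost by at most one half.

*Theorem 4 (Gaussian coupling):* There is a pair with $X\sim\gamma$, $X'\sim\gamma$, and $X-X'\in K$ almost surely, whose mutual information satisfies

$$I(X;X')\le\tfrac32\,Q. \tag{2}$$

More generally, let $\sigma$ be a probability measure with $\sigma\le e^b\gamma$. There is a pair with $X\sim\sigma$, $\mathcal D(X'\|\gamma)\le b$, and $X-X'\in K$ almost surely, such that for all $0<\tau\le1/2$,

$$\mathcal D\big((X,X')\,\|\,\gamma\otimes\gamma\big)\le\tfrac32(1+4\tau)Q+3b/\tau. \tag{3}$$

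The constant $3/2$ in (3) is optimal, because a smaller one would contradict Theorem 3(ii). In source coding terms, $Q$ is the rate of a random codebook drawn from the source distribution [14], [15], and (2) bounds the rate of a code required to reproduce that distribution at its output [16].

### B. Exact Exponents

For $0<a<1$ define

$$\theta^*(a)=\left[\frac{(1-a^2)\,\pi}{\sin(\pi a)\,\mathrm{Beta}(1-a/2,\,a)}\right]^{1/(1-a)} .$$

*Theorem 5 (Polynomial spectra):* Let $\mu$ be Gaussian on a Hilbert space, with covariance eigenvalues $s_j\sim cj^{-1/a}$, and put $\theta^*=\theta^*(a)$. Then $\theta^*<1$, and the following hold.

(i) If $\alpha>1-\theta^*$ and $n^\alpha\le k_n=o(n)$, the balanced weights are consistent for every $L_n\to\infty$ with $L_n=n^{o(1)}$.

(ii) For every $\theta'\in(\theta^*,1)$ and $\epsilon>0$ there is a set $A$ with $\mu(A)\le\epsilon$ such that, for every $k_n=o(n)$,

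$$P\big(\nu_n(A)\le n(k_n/n)^{1/\theta'}\big)\to1. \tag{4}$$

Consequently, no neighborhood rule is consistent if $k_n\le n^\alpha$ with $\alpha<1-\theta^*$.

Brownian motion in $L^2[0,1]$ has $a=1/2$, and its threshold exponent is

$$1-\left(\frac{3\pi}{4\,\mathrm{Beta}(3/4,1/2)}\right)^2=0.0331\ldots$$

To compare the two weightings, take $Y=1(X\in A)$, for which the Bayes error is zero. The bound in (4) is $o(k_n)$, so the kNN error tends to $1-\mu(A)$ for every $k_n=o(n)$. A failure of this kind is to be expected from [4]–[6]. Above the threshold, the balanced weights on the same neighbors have error tending to zero.

## V. DISCUSSION

The bias described in [10] has two regimes. With too few neighbors, all of them are atypical, and no use of their labels helps. With more neighbors, a vanishing fraction of them is typical, and maximizing the entropy of the loads finds that fraction.

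A heuristic explains the number $1/3$. For standard Gaussian vectors, neighbors are ranked by $|X'|^2-2\langle X,X'\rangle$. The first term has variance $2d$ and the second has variance $4d$. One third of the variation in rank therefore has nothing to do with the test point. Theorem 4 shows that no covariance and no norm is worse.

The consistency proofs use only the first step of the weight construction, and we make no claim for unmodified LIME. The weights require a program in $(n+1)k$ variables for each test point, and we have not evaluated them numerically. Open questions include rates of convergence, the borderline $k_n=n^{1/3}$, and whether one exponent below $1$ serves for all log-concave measures.

## APPENDIX

Let $S(x,r)$ be the closed ball of radius $r$ about $x$. Define the rank $R_{ji}$ as the $\mu$-mass of the points strictly closer to $X_j$ than $X_i$ is, plus $T_{ji}$ times the mass of the points equally close. Given $X_j$, the ranks $R_{ji}$, $i\ne j$, are independent and uniform, and almost surely $J_j$ indexes the $k$ smallest. Write $R_{(k)}$ for the $k$th smallest rank in row $0$, and set

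$$q_p(x,y)=P(R_{01}\le p\mid X_0=x,X_1=y),\qquad \mu_p(x,A)=\int_Aq_p(x,y)\,\mu(dy).$$

In the absence of ties, $\mu_p(x,\cdot)$ is the restriction of $\mu$ to the ball of mass $p$ about $x$.

A *$C$-flow* is a function $f\ge0$ with $\int f(x,y)\mu(dy)\le1$ and $\int f(x,y)\mu(dx)\le C$ almost everywhere. Its mass is $|f|=\iint f\,d\mu\,d\mu$.

*Lemma 3 (Sampling a flow):* If $f\le(n/L)q_p$ is a $C$-flow, then

$$E\Delta(C)\le1-|f|+P(R_{(k)}\le p)+2/\sqrt L .$$

*Proof:* For $i\neq j$ let

$$v_{ji}=\frac{f(X_j,X_i)}{n\,q_p(X_j,X_i)}\,1(R_{ji}\le p),$$

with $0/0=0$. Then $v_{ji}\le1/L$, and the expected row sum is $|f|$. Given $X_j$, the entries of row $j$ are independent. Given $X_i$, so are the entries of column $i$. In both cases the conditional variance of the sum is at most its conditional mean divided by $L$. Hence the expected excess of a row sum over $1$, or of a column sum over $C$, is at most $1/\sqrt L$.

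Scale down the rows whose sums exceed $1$. Delete the rows whose $k$th smallest rank is at most $p$, so that each remaining row $j$ is supported on $J_j$. Scale down the columns whose sums exceed $C$. The expected mass per row is now at least $|f|-P(R_{(k)}\le p)-2/\sqrt L$.

Since $k\ge L$, mass can be added to make the matrix admissible. Its total overload is at most the added mass. Apply Lemma 1. ■

The next lemma is a max-flow min-cut theorem of the type proved by Kellerer [17].

*Lemma 4 (Flows and cuts):* For bounded measurable $h\ge0$, there is a $C$-flow $f\le h$ with

$$|f|\ge\inf_A\Big[C\mu(A)+\int\min\Big(1,\int_{A^c}h(x,y)\,\mu(dy)\Big)\mu(dx)\Big].$$

*Proof:* The functions $0\le f\le h$ with row integrals at most $1$ form a weakly compact convex subset of $L^2(\mu\otimes\mu)$. Put $c_f(y)=\int f(x,y)\mu(dx)$. Then

$$\int\min(C,c_f)\,d\mu=\inf_g\int\big[Cg+(1-g)c_f\big]d\mu,$$

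where $g$ ranges over simple functions with values in $[0,1]$. By the minimax theorem, the maximum over $f$ and the infimum over $g$ can be exchanged.

For fixed $g$, fill each row of $f$ in increasing order of $g(y)$ until its integral reaches $1$ or $h$ is exhausted. The resulting value is the average over $s\in[0,1]$ of the bracket in the lemma at $A=\{g>s\}$. So some $f$ has $\int\min(C,c_f)\,d\mu$ at least the stated infimum. Multiply this $f$ by $\min(1,C/c_f(y))$. ■

*Proof:* **[Theorem 1]** Thresholding $\hat Y$ at $1/2$ shows that (c) implies (a).

Assume (a). When $\eta\equiv1/4$, the probability $e_n$ that the rule outputs $1$ tends to zero. Choose $M_n\to\infty$ with $3^{M_n}e_n\to0$. Suppose (b) fails for this choice, so that $\mu(A_n)\to0$ and $P(\nu_n(A_n)<M_n)\ge2\delta$ along a subsequence. Thin the subsequence so that the union $A$ of its sets has $\mu(A)\le\delta$. Along it, the event

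$$E_n=\{X_0\notin A,\ \nu_n(A)<M_n\}$$

has probability at least $\delta$.

Now let $\eta=1/4$ on $A$ and $\eta=3/4$ off $A$. On $E_n$, the likelihood ratio of the visible labels against the case $\eta\equiv1/4$ is at most $3^{M_n}$. So the probability that $E_n$ occurs and the rule outputs $1$ tends to zero. The excess risk is at least $\delta/2-o(1)$ along the subsequence, contradicting (a).

Assume (b), and let $L_n\to\infty$ with $L_n=o(M_n)$. Fix $\epsilon\in(0,1)$ and choose $p=p_n$ with $P(R_{(k)}\le p)=\epsilon$. Suppose $n\mu_p(x,A^c)<\epsilon M_n/2$. Given $X_0=x$, Markov's inequality bounds by $\epsilon/2$ the probability that at least $M_n$ points outside $A$ have rank at most $p$. Hence $P(\nu_n(A)<M_n\mid X_0=x)\ge\epsilon/2$. It follows from (b) that

$$P\big(n\mu_p(X_0,A_n^c)\ge L_n\big)\to1\quad\text{whenever }\mu(A_n)\to0. \tag{5}$$

Take any $C_n\to\infty$ and apply Lemma 4 with $h=(n/L_n)q_p$. The bracket there is at least $1$ unless $\mu(A)<1/C_n$, so (5) gives $C_n$-flows of mass tending to $1$. By Lemma 3, $\limsup_nE\Delta(C_n)\le\epsilon$. Since $\epsilon$ and $C_n$ were arbitrary, $\lim_C\limsup_nE\Delta(C)=0$. Lemma 2 gives (c). ■

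*Proof:* **[Theorem 2]** Fix $p\in(0,1/2)$ and $\epsilon>0$. Each atom $x$ has $q_p(x,x)\ge p$. For small $r$, the non-atoms with $\mu(S(x,r))>p$ have mass at most $\epsilon$. Partition the other non-atoms into countably many Borel cells of diameter at most $r$, and make each atom its own cell. Then $q_p(x,y)\ge p$ whenever $x$ and $y$ share a cell.

Keep finitely many cells $V$ of positive mass, with total mass at least $1-2\epsilon$. The function $f(x,y)=\sum_V1_V(x)1_V(y)/\mu(V)$ is a $1$-flow, and $f\le(n/L_n)q_p$ for large $n$. Since $\epsilon$ is arbitrary, Lemma 3 gives $E\Delta_k(1)\to0$ for $k=\lceil2pn\rceil$. Since $p$ is arbitrary, $E[\Delta_{\hat k}(1)+\hat k/n]\to0$.

Division by $\max(1,c_i)$ removes expected weight $E\Delta_{\hat k}(1)$ from row $0$. Lemma 2 therefore proves the theorem for bounded labels. After the division, all row and column sums are at most $1$. Jensen's inequality and exchangeability give $E|\tilde Y|^r\le E|Y|^r$, and truncating $Y$ completes the proof. ■

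*Proof:* **[Theorem 4]** We use three known facts about a standard Brownian motion $B$ in $\mathcal R^d$. Matrix norms are Hilbert–Schmidt norms, and $\preceq$ is the positive semidefinite order.

- **(F1)** For an adapted drift $v$, the law of $B+\int_0^\cdot v\,ds$ has relative entropy at most $\frac12E\int|v|^2ds$ with respect to Wiener measure [18].
- **(F2)** If $d\sigma/d\gamma$ is bounded, Föllmer's drift satisfies $B_1+\int_0^1v\,ds\sim\sigma$ and $\frac12E\int_0^1|v|^2ds=\mathcal D(\sigma\|\gamma)$ [18]. Its defining equation has smooth coefficients before time $1$, so it is adapted to $B$.
- **(F3)** Let $\omega$ be $\gamma$ conditioned on a convex body and translated to have mean zero. There are adapted symmetric matrices $0\preceq\Gamma_s\preceq I$ with $\int_0^1\Gamma_s\,dB_s\sim\omega$ and $\mathcal D(\omega\|\gamma)=\frac12E\int_0^1\|I-\Gamma_s\|^2/(1-s)\,ds$ [19].

For random matrices, variances and covariances are summed over entries. For symmetric $N\prec I$, put

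$$\psi(N)=\mathcal D(\mathcal N(0,I-N)\|\gamma)=-\tfrac12\operatorname{tr}N-\tfrac12\ln\det(I-N).$$

The second derivative of $\psi$ in a unit direction is at least $1/2$ where $N\succeq0$, and at most $1/2$ where $N\preceq0$. So for random $0\preceq N\prec I$,

$$E\psi(N)\ge\psi(EN)+\tfrac14\operatorname{Var}N,\qquad E\psi(-N)\le\psi(-EN)+\tfrac14\operatorname{Var}N. \tag{6}$$

For a deterministic path $\Gamma$, applying (F1) to $v_s=\int_0^s(\Gamma_r-I)(1-r)^{-1}dB_r$ gives

$$\psi\Big(I-\int_0^1\Gamma_s^2\,ds\Big)\le\frac12\int_0^1\frac{\|I-\Gamma_s\|^2}{1-s}\,ds. \tag{7}$$

*Step 1: a martingale that ends in $K$.* Let $\xi\sim\gamma$. Given $\xi$, draw $Z$ from $\gamma$ conditioned on $\xi+Z\in K$, and put $U=\xi+Z$. By the symmetry of $K$, the pair $(\xi,Z)$ is centered and has relative entropy $Q$ with respect to $\gamma\otimes\gamma$. Differentiation gives

$$E[Z|\xi]=-\nabla\Phi(\xi),\qquad\operatorname{Cov}(Z|\xi)=I-\nabla^2\Phi(\xi).$$

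The Brascamp–Lieb inequality [20] bounds this covariance by $I$, so $0\preceq\nabla^2\Phi\prec I$. Put $\Lambda=E[\nabla\Phi(\xi)\nabla\Phi(\xi)^T]$. The centered conditional law of $Z$ has relative entropy $\Phi-\frac12|\nabla\Phi|^2\ge0$ with respect to $\gamma$. The Gaussian Poincaré inequality then gives a bound needed later:

$$\operatorname{Var}\Phi(\xi)\le\operatorname{tr}\Lambda\le2Q. \tag{8}$$

Let $B$ run on $[0,2]$, with $\xi=B_1$. For $s\le1$ define

$$\Omega_s=E[\nabla^2\Phi(B_1)\mid B_s],\qquad\bar\Omega=\Omega_0,\qquad\Gamma_s=I-\Omega_s .$$

Since $\nabla\Phi$ is odd, Itô's formula gives $\nabla\Phi(\xi)=\int_0^1\Omega_s\,dB_s$. Thus $E[U|\xi]=\int_0^1\Gamma_s\,dB_s$ and $\Lambda=\int_0^1E\Omega_s^2\,ds$. On $[1,2]$, conditionally on $\xi$, take $\Gamma$ from (F3) for the centered conditional law of $U$. We may then realize

$$U=\int_0^2\Gamma_s\,dB_s\in K,\qquad0\preceq\Gamma_s\preceq I .$$

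Set

$$N_1=I-\int_0^1\Gamma_s^2\,ds,\qquad N_2=I-\int_1^2\Gamma_s^2\,ds,\qquad N=\tfrac12(N_1+N_2),\qquad\bar N=EN .$$

Then $\operatorname{Cov}U=2(I-\bar N)$. Also, the conditional mean of $N_2$ given the path up to time $s\le1$ is $\Omega_s$.

*Step 2: the coupling.* We complete $U$ to Gaussian vectors with an independent Brownian motion $B'$, a device used in [21]. Let

$$V=\int_0^2(2I-\Gamma_s^2)^{1/2}dB_s',\qquad X=\tfrac12(V+U),\qquad X'=\tfrac12(V-U).$$

Viewed as processes, $X$ and $X'$ each have quadratic variation $sI/2$ at time $s$. By Lévy's theorem, each is a Brownian motion run at half speed, and each ends with law $\gamma$. Moreover, $X-X'=U\in K$.

The pair $(X,X')$ is an orthogonal image of $(U,V)/\sqrt2$. Given $B$, the vector $V/\sqrt2$ has law $\mathcal N(0,I+N)$. The chain rule and convexity give

$$I(X;X')\le\mathcal D(U/\sqrt2\,\|\gamma)+E\psi(-N). \tag{9}$$

Let $P_G$ be the centered Gaussian law with the covariance of $(\xi,Z)$, and let $Q_G=\mathcal D(P_G\|\gamma\otimes\gamma)$. Then $\mathcal D((\xi,Z)\|P_G)=Q-Q_G$. The corresponding decomposition for $U$, together with data processing, gives

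$$\mathcal D(U/\sqrt2\,\|\gamma)\le\psi(\bar N)+Q-Q_G .$$

By (6), the right side of (9) is therefore at most

$$-\tfrac12\ln\det(I-\bar N^2)+(Q-Q_G)+\tfrac14\operatorname{Var}N. \tag{10}$$

We show that the last term is at most $\frac12(Q-Q_G)$ and that the first is at most $\frac32Q_G$. These two bounds prove (2).

*Step 3: the last term.* Put

$$a_1=\int_0^1\operatorname{Var}\Omega_s\,ds=\operatorname{tr}(\Lambda-\bar\Omega^2),\qquad a_2=\operatorname{Var}N_2 .$$

Apply (F3), then (7) path by path, and then (6). This gives

$$Q-\tfrac12\operatorname{tr}\Lambda\ge E\psi(N_2)\ge\psi(\bar\Omega)+\tfrac14a_2 .$$

Gaussian integration by parts gives $\operatorname{Cov}(\xi,Z)=-\bar\Omega$. Also $\operatorname{Cov}Z=I-\bar\Omega+\Lambda$. Hence

$$Q_G=\tfrac12\operatorname{tr}(\Lambda-\bar\Omega)-\tfrac12\ln\det(I-\bar\Omega+\Lambda-\bar\Omega^2).$$

Since $\bar\Omega^2\preceq\Lambda\preceq\bar\Omega$, every matrix on the segment from $I-\bar\Omega$ to $I-\bar\Omega+\Lambda-\bar\Omega^2$ is at most $I$. The function $\ln\det$ thus increases by at least $a_1$ along that segment. Therefore $Q_G\le\frac12\operatorname{tr}\Lambda+\psi(\bar\Omega)-\frac12a_1$, and

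$$Q-Q_G\ge\tfrac12a_1+\tfrac14a_2. \tag{11}$$

The function $\nabla^2\Phi$ is even, so its Hermite expansion has no term of degree one. It follows that

$$\operatorname{Var}\Omega_s\le s^2\operatorname{Var}\Omega_1\le s^2a_2 .$$

Squaring is $2$-Lipschitz on matrices between $0$ and $I$, so $\operatorname{Var}\Gamma_s^2\le4\operatorname{Var}\Omega_s$ for $s\le1$. The Minkowski and Cauchy–Schwarz inequalities now give

$$\operatorname{Var}N_1\le\Big(\int_0^12s\sqrt{a_2}\,ds\Big)^2=a_2,\qquad\operatorname{Cov}(N_1,N_2)=-\int_0^1\operatorname{Cov}(\Gamma_s^2,\Omega_s)\,ds\le2a_1 .$$

Thus $\operatorname{Var}N\le a_1+\frac12a_2\le2(Q-Q_G)$, by (11).

*Step 4: the first term.* Choose coordinates in which $\bar N$ is diagonal, with entries $m_j\in[0,1)$. Relative entropy with respect to a product measure is superadditive, so $Q_G$ is at least the sum of the relative entropies of the coordinate pairs under $P_G$. In pair $j$, the variable $\xi_j$ is standard normal and $E(\xi_j+Z_j)^2=2(1-m_j)$.

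Apply the variational inequality $\mathcal D(P\|P')\ge E_Pg-\ln E_{P'}e^g$ conditionally on $\xi_j$, with $g=-u(\xi_j+Z_j)^2/2$. Writing $m=m_j$, we find that the pair contributes at least

$$-u(1-m)+\tfrac12\ln(1+u)+\frac u{2(1+u)} \tag{12}$$

for every $u\ge0$. Choose the stationary value of $u$, determined by $m=u(3+2u)/(2(1+u)^2)$. As a function of $m$, (12) then vanishes at $0$ and has derivative $u$. Furthermore,

$$\frac m{1-m}=\frac{u(3+2u)}{2+u},\qquad1+m\ge1+\frac u{1+u}\ge\frac23\cdot\frac{3+2u}{2+u}.$$

Hence $u\ge\frac23m/(1-m^2)$. Integrating in $m$ shows that (12) is at least $-\frac13\ln(1-m^2)$. Summing over $j$ gives $Q_G\ge-\frac13\ln\det(I-\bar N^2)$. This proves (2), and shows that the right side of (9) is at most $\frac32Q$.

*Step 5: a general first marginal.* Apply (F2) to the half-speed Brownian motion that ends at $X$. It gives an adapted drift $v$ such that $X+W\sim\sigma$, where $W=\int_0^2v\,ds$ and $E\int_0^2|v|^2ds\le b$. Replace $(X,X')$ by $(X+W,X'+W)$. The difference is still $U$, and (F1) gives $\mathcal D(X'+W\|\gamma)\le b$.

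Condition on $B$. Let $P_0=\mathcal N(0,I+N)$, let $P_1$ be the conditional law of $(V+2W)/\sqrt2$, and let $\varepsilon=\mathcal D(P_1\|P_0)$. The shift adds the drift $2(2I-\Gamma^2)^{-1/2}v$ to $B'$. Hence $E\varepsilon\le2b$, by (F1).

Under $P_0$, the function $\ell=\ln(dP_0/d\gamma)$ equals $\psi(-N)+\frac12\sum_jn_j(g_j^2-1)$. Here $n_j\in[0,1]$ are the eigenvalues of $N$, and the $g_j$ are independent standard normals. For $0<\tau\le1/2$,

$$\ln E_{P_0}e^{\tau\ell}\le\tau\psi(-N)+\tfrac12\tau^2\|N\|^2\le\tau(1+4\tau)\psi(-N),$$

because $\psi(-N)\ge\|N\|^2/8$. The variational inequality yields

$$\mathcal D(P_1\|\gamma)=\varepsilon+E_{P_1}\ell\le(1+1/\tau)\varepsilon+(1+4\tau)\psi(-N).$$

Using this bound in place of $\psi(-N)$ in the argument for (9) proves (3). ■

The remaining proofs check condition (b) of Theorem 1 in the following form.

*Lemma 5 (A sufficient condition):* Let $k_n\ge n^\alpha$, $p=n^{\alpha-1}/2$, and $\beta>0$. Suppose that $P(\mu_p(X_0,A_n^c)\ge n^{\beta-1})\to1$ whenever $\mu(A_n)\to0$. Then (b) holds with $M_n=n^\beta/2$.

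*Proof:* Apply Chebyshev's inequality to two binomial counts. With probability tending to one, at most $k_n$ points have rank at most $p$, and at least $n^\beta/2$ of them lie outside $A_n$. ■

*Proof:* **[Theorem 3(i)]** We may assume that $\mu$ is centered and is not a point mass. Choose $\beta>0$ with $\frac32(1-\alpha)<1-\beta$, and let $p=n^{\alpha-1}/2$. Gaussian measures are log-concave. So for $x$ in the support, $\ln\mu(S(x,r))$ is finite, concave, and continuous in $r>0$. Thus $\mu_p(x,\cdot)$ is the restriction of $\mu$ to a ball $S(x,r(x))$ of mass $p$.

Suppose the hypothesis of Lemma 5 fails. Then there are $\delta>0$ and sets with $\mu(A_n)\to0$ such that

$$E_n=\{x:\ \mu(S(x,r(x))\setminus A_n)<n^{\beta-1}\}$$

has mass at least $2\delta$ for infinitely many $n$. Fix such an $n$. Let $\bar r>0$ be a $\delta$-quantile of $r(X_0)$, and put $T=E_n\cap\{r(x)\ge\bar r\}$. Then $\mu(T)\ge\delta$. By continuity there is $0<r_0<\bar r$ with

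$$P\big(\mu(S(X_0,r_0))>p/2\big)>\delta/2. \tag{13}$$

Write $\mu$ as the law of an almost surely convergent series $\sum_j\xi_je_j$, with independent standard normal $\xi_j$ and linearly independent $e_j$ [22]. Let

$$K_d=\Big\{z\in\mathcal R^d:\ \Big\|\sum_{j\le d}z_je_j\Big\|\le r_0\Big\},$$

with associated $\Phi_d$ and $Q_d$. If the series is finite, take $d$ to be its length. Spheres about points of the support have mass zero, so $\Phi_d(\xi_1,\dots,\xi_d)\to-\ln\mu(S(X_0,r_0))$ almost surely. For large $d$, (8), (13), and Chebyshev's inequality give $Q_d\le\ln(2/p)+2\sqrt{Q_d/\delta}$. Hence

$$Q_d\le(1-\alpha+o(1))\ln n .$$

Apply Theorem 4 to $K_d$, with $b=\ln(1/\delta)$ and with $\sigma$ the law of the first $d$ coefficients under $\mu(\cdot|T)$. Complete $X$ by drawing its other coefficients from their conditional law under $\mu(\cdot|T)$. Complete $X'$ with independent standard normal coefficients. This adds at most $b$ to the joint relative entropy.

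The law $\pi$ of the completed pair has first marginal $\mu(\cdot|T)$. Its second marginal has relative entropy at most $b$ with respect to $\mu$, and for fixed $\tau$,

$$\mathcal D(\pi\|\mu\otimes\mu)\le\tfrac32(1+4\tau)(1-\alpha+o(1))\ln n. \tag{14}$$

Both tails of the series tend to zero in probability as $d\to\infty$. Choose $d$ so large that $\pi(\|X-X'\|>\bar r)\le1/n$.

We now use the inequality $\mathcal D(P\|P')\ge P(E)\ln(1/P'(E))-\ln2$ twice. First, it shows that $\pi(X'\in A_n)\to0$. So the event

$$\{X\in T,\ \|X-X'\|\le\bar r,\ X'\notin A_n\}$$

has $\pi$-probability tending to one. By the definition of $T$, its $\mu\otimes\mu$-probability is at most $n^{\beta-1}$. The second use gives $\mathcal D(\pi\|\mu\otimes\mu)\ge(1-\beta-o(1))\ln n$, which contradicts (14) for small $\tau$. Lemma 5 and Theorem 1 finish the Gaussian case.

Now let $\mu=h\mu_0$, with $\mu_0$ Gaussian and $h$ as in the theorem. Take $\alpha'\in(1/3,\alpha)$. By Hölder's inequality, for large $n$ every ball of $\mu_0$-mass $n^{\alpha'-1}/2$ has $\mu$-mass at most $p$. If $\mu(A_n)\to0$, then $A_n'=A_n\cup\{h<1/\ln n\}$ satisfies $\mu_0(A_n')\to0$. The Gaussian case, applied to $\alpha'$ and $A_n'$, gives $\mu_p(X_0,A_n^c)\ge n^{\beta'-1}/\ln n$ with probability tending to one, for a fixed $\beta'>0$. Lemma 5 applies again. ■

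*Proof:* **[Theorem 5 and Theorem 3(ii)]** Let $\mu$ be centered Gaussian on a Hilbert space, with positive eigenvalues $s_j$. Let $\xi_j$ and $\zeta_j$ be the standardized coordinates of $x$ and $y$. For $t>0$ and $0<\theta\le1$ define

$$u_j=s_j/t,\qquad\kappa_j=\frac{u_j}{1+u_j},\qquad\frac{\theta\rho_j}{1-\rho_j^2}=u_j,\quad 0<\rho_j<1 .$$

Then $\kappa_j\le\rho_j$, and hence $u_j(1-\rho_j)\le\kappa_j$.

*Two joint laws.* Under $\pi_1$, $x\sim\mu$ and the $\zeta_j$ are conditionally independent with laws $\mathcal N(\kappa_j\xi_j,1-\kappa_j)$. Under $\pi_2$, the pairs $(\xi_j,\zeta_j)$ are independent Gaussian pairs with standard marginals and correlations $\rho_j$. The second law is the Gaussian entropic transport plan [23]. The log-densities relative to $\mu\otimes\mu$ are

$$\ell_1=\tfrac12\sum_j\big[\ln(1+u_j)+\kappa_j\xi_j^2\big]-\frac{\|x-y\|^2}{2t},$$

$$\ell_2=\sum_j\Big[-\tfrac12\ln(1-\rho_j^2)+\frac{u_j}{2\theta}\big(2\xi_j\zeta_j-\rho_j\xi_j^2-\rho_j\zeta_j^2\big)\Big].$$

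The series converge almost surely because $\sum u_j<\infty$. For fixed $x$, the superlevel sets of $\ell_1$ are balls about $x$, and both $e^{\ell_1}$ and $e^{\ell_2}$ integrate to one in $y$.

The cross terms cancel in $\ell_1-\theta\ell_2$, leaving

$$\ell_1-\theta\ell_2=G_\theta(t)+f_1(x)+f_2(y). \tag{15}$$

Here $G_\theta(t)=\sum_j\chi_\theta(u_j)$, with

$$\chi_\theta(u)=\tfrac12\ln(1+u)+\tfrac12\kappa-u(1-\rho)+\tfrac\theta2\ln(1-\rho^2),$$

and

$$f_1=\tfrac12\sum_j\big(\kappa_j-u_j(1-\rho_j)\big)(\xi_j^2-1),\qquad f_2=-\tfrac12\sum_ju_j(1-\rho_j)(\zeta_j^2-1).$$

Direct calculation gives the following moments.

- Under $\mu$, the functions $f_1$ and $f_2$ are centered, with variances at most $\frac12\sum\kappa_j^2$.
- Under $\pi_1$, $\ell_1$ has mean $F(t)=\sum\varphi(u_j)$ and variance at most $2F(t)$, where $\varphi(u)=\frac12[\ln(1+u)-\kappa+\kappa^2]\ge\frac34\kappa^2$.
- Under $\pi_2$, $\ell_2$ has mean $I(t)=-\frac12\sum\ln(1-\rho_j^2)$ and variance $\sum\rho_j^2\le2I(t)$.

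Both $\varphi(u)$ and $|\chi_\theta(u)|$ are $O(\ln(1+u^2))$ on $(0,\infty)$. As $u\to0$,

$$\chi_\theta(u)=\tfrac12\big(1/\theta-\tfrac32\big)u^2+O(u^3). \tag{16}$$

*The sign of $G_\theta$.* Let $s_j\sim cj^{-1/a}$. By dominated convergence and integration by parts, as $t\to0$,

$$(t/c)^aG_\theta(t)\to\int_0^\infty\chi_\theta(z^{-1/a})\,dz=\int_0^\infty\chi_\theta'(u)\,u^{-a}du .$$

Since $\chi_\theta'(u)=\frac12(1+u)^{-1}+\frac12(1+u)^{-2}-(1-\rho)$, the limit equals

$$\frac{(1+a)\pi}{2\sin\pi a}-\frac{\theta^{1-a}\,\mathrm{Beta}(1-a/2,a)}{2(1-a)} .$$

It has the sign of $\theta^*-\theta$. The number $-\chi_1(u)$ is the relative entropy of one coordinate pair of $\pi_2$ with respect to that of $\pi_1$, and it is positive. Hence $\theta^*<1$. Likewise, $t^aF(t)$ has a positive finite limit.

*Proof of Theorem 5(i).* Choose $\theta<\theta^*$ and $\beta>0$ with $\theta(1-3\beta)>1-\alpha$. Choose $t=t_n\to0$ with $I(t)=(1-3\beta)\ln n$, and let $p=n^{\alpha-1}/2$. Eventually $G_\theta(t)\ge0$. If $\mu(A_n)\to0$, then (15) and Chebyshev's inequality show that

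$$E_n=\{\ell_2\le(1-2\beta)\ln n,\ \ \ell_1\ge\ln(1/p),\ \ y\notin A_n\}$$

has $\pi_2$-probability tending to one. By Markov's inequality, the ball $\{y:\ell_1\ge\ln(1/p)\}$ has mass at most $p$. Therefore

$$\mu_p(x,A_n^c)\ge n^{2\beta-1}\pi_2(E_n|x).$$

The last factor tends to one in probability. Lemma 5 and Theorem 1 apply.

*A small set that captures the neighbors.* For any spectrum, let $\theta<\theta'<1$, and suppose that $F=F(t)\to\infty$ and $G_\theta(t)\le-c_0F$ along some sequence of $t$, with $c_0>0$. Put

$$A_t=\{y:\ f_2(y)>c_0F/2\},$$

so that $\mu(A_t)=O(1/F)$. Choose $\delta\in(0,1/3)$ with $(1-\delta)(1-3\delta)/\theta>1/\theta'$. Consider the ball $S_x=\{y:\ell_1(x,y)\ge(1-\delta)F\}$.

With probability tending to one, $x=X_0$ satisfies both $f_1(x)\le c_0F/2$ and $\pi_1(|\ell_1-F|\le\delta F\mid x)\ge1/2$. For such $x$, (15) gives $\theta\ell_2\ge\ell_1$ off $A_t$. Hence

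$$\mu(S_x)\ge\tfrac12e^{-(1+\delta)F},\qquad\mu(S_x\setminus A_t)\le e^{-(1-\delta)F/\theta}. \tag{17}$$

Suppose that

$$1-3\delta\le\frac{F}{\ln(n/k)}\le1-2\delta. \tag{18}$$

The first bound in (17) gives $n\mu(S_x)/k\to\infty$, so $S_x$ contains the $k$ nearest neighbors with probability tending to one. By the second bound, the expected number of training points in $S_x\setminus A_t$ is $o(n(k/n)^{1/\theta'})$. Markov's inequality gives

$$P\big(\nu_n(A_t)\le n(k/n)^{1/\theta'}\big)\to1. \tag{19}$$

*Proof of Theorem 5(ii).* Take $\theta\in(\theta^*,\theta')$, and choose $t_l$ with $F(t_l)=(1+\delta)^l$. For large $l_0$, the set $A=\bigcup_{l\ge l_0}A_{t_l}$ has mass at most $\epsilon$. If $k_n=o(n)$, then for every large $n$ some $l\ge l_0$ satisfies (18). Thus (19) proves (4).

If $k_n\le n^\alpha$ with $\alpha<1-\theta^*$, take $\theta'<1-\alpha$. The bound in (19) is then less than one, while $\mu(A_{t_l})\to0$. So condition (b) of Theorem 1 fails.

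*Proof of Theorem 3(ii).* Let $d_l=2^{2^l}$, and give the covariance $d_l$ eigenvalues equal to $2^{-l}/d_l$ for each $l\ge1$. Given $\alpha<1/3$, choose $2/3<\theta<\theta'<1-\alpha$. By (16), there is $u_0>0$ with $\chi_\theta(u_0)<0$. Put $t_l=2^{-l}/(d_lu_0)$.

At $t=t_l$, the earlier blocks contribute $O(\sqrt{d_l}\ln d_l)$ to $\sum_j\ln(1+u_j^2)$, and the later blocks contribute $O(1)$. Therefore

$$G_\theta(t_l)\sim d_l\,\chi_\theta(u_0),\qquad F(t_l)\sim d_l\,\varphi(u_0).$$

For every large $l$, choose $n$ so that (18) holds with $k=\lfloor n^\alpha\rfloor$. By (19), all $\lfloor n^\alpha\rfloor$ nearest neighbors lie in $A_{t_l}$ with probability tending to one, although $\mu(A_{t_l})\to0$. Condition (b) of Theorem 1 thus fails for every sequence $k_n\le n^\alpha$. ■
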